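# What Can One Token Certify? Exact Trust Regions for Sampled-Token Masks in LLM Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) for Large Language Models (LLMs) usually controls each update using two numbers: the old and new probabilities of the sampled token. PPO thresholds their ratio, while Divergence Proximal Policy Optimization (DPPO) thresholds their Binary divergence, a lower bound on the full-vocabulary divergence. We ask how large the full divergence can be when the new policy comes from the gradient update that the mask is guarding. For log-linear policies with arbitrary features, we give the exact answer. The possible values of the KL divergence, taken from the policy that favors the sampled token more, form an interval whose **left endpoint is the Binary KL** and whose **midpoint is the absolute log-ratio**. Consequently, the widest mask that enforces this trust region lies between two ratio clips, whereas every Binary mask admits Total Variation (TV) arbitrarily close to one. Log-ratio certificates extend to whole responses, finite steps, and networks whose tangent kernel drifts by a bounded factor. They fail for mixed-sign batches: two samples with opposite advantages can move almost all unsampled probability mass while both ratios stay arbitrarily close to one.

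## 1. Introduction

Policy improvement guarantees require control of a divergence between entire action distributions (Schulman et al., 2015). In LLM training these distributions are expensive to store, so practical algorithms inspect the sampled token. PPO (Schulman et al., 2017) limits its probability ratio $r$. Qi et al. (2026) argue that this ratio is a poor stand-in for a divergence. Raising a token from $10^{-4}$ to $10^{-2}$ gives $r=100$, although that token gains little mass. Their DPPO algorithm, in its main implementation, instead limits the *Binary* divergence, which merges all unsampled tokens into one category.

Both rules ignore movement among the unsampled tokens. For arbitrary pairs of distributions, little can be said about this movement. Li et al. (2026a) show that the best TV bound adds the entire smaller untracked mass, and that no finite KL bound exists. The pairs that arise in training, however, are connected by a gradient update. This suggests a question: **if the policy moved because we pushed on the sampled token, what do that token's two probabilities say about the rest of the vocabulary?**

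We answer it for log-linear policies, with no assumption on the size or conditioning of the features. With KL oriented as in Section 2.2,

$$
D_{\mathrm{KL}}^{\mathrm{Bin}}\;\le\;D_{\mathrm{KL}}\;<\;2|\log r|-D_{\mathrm{KL}}^{\mathrm{Bin}},
$$

and every value in this range occurs. Along such an update, the ratio is a deterministic certificate. The Binary divergence alone certifies nothing on rare tokens: the update from $10^{-4}$ to $10^{-2}$ can have TV divergence $0.98$.

We make three contributions. **Exact Characterization**: We determine the range of both KL divergences given the sampled probabilities, and the worst-case TV up to an absolute constant. **Optimal Masks**: We identify the widest mask that enforces a KL trust region, and find the sharp correction to Binary TV for tabular logits. **Shared Parameters**: We extend the certificate to batches and nonlinear networks, and show that opposite advantages can defeat every nontrivial sampled-token mask.

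## 2. Background

### 2.1 Sampled-Token Masks

Fix a state, a finite vocabulary, a behavior distribution $\mu$, and a sampled token $a$ with advantage $\hat A$. For a trained distribution $\pi$, let $r=\pi(a)/\mu(a)$. PPO and DPPO ascend the surrogate $r\hat A$, and mask its gradient once $\pi(a)$ has moved too far in the direction favored by $\hat A$. The Binary variants of DPPO measure this distance by

$$
|\mu(a)-\pi(a)|\quad\text{or}\quad \mathrm{kl}\big(\mu(a)\|\pi(a)\big),\qquad
\mathrm{kl}(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
$$

PPO and Binary DPPO are both *band masks*. A band mask assigns to each behavior probability $m$ an interval $I(m)\subseteq(0,1)$ containing $m$, and lets the update continue while $\pi(a)\in I(\mu(a))$.

### 2.2 Log-Linear Policies and Token Updates

A *model* consists of a finite vocabulary, a full-support distribution $\mu$, and features $\phi_b\in\mathbb R^d$, with

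$$
\pi_\theta(b)\propto\mu(b)\exp\langle\phi_b,\theta\rangle .
$$

This includes tabular logits ($\phi_b=e_b$), last-layer training, and linearized networks. A fixed preconditioner can be absorbed into the features.

The gradient of $r\hat A$ is $r\hat A\,\nabla\log\pi_\theta(a)$. We therefore define a *token update* as a finite initial segment of the flow

$$
\dot\theta=\operatorname{sign}(\hat A)\,\nabla\log\pi_\theta(a),\qquad\theta(0)=0. \tag{1}
$$

The learning rate, $|\hat A|$, and the importance weight affect only the speed along this curve. The mask decides where it stops. If different states have orthogonal features, a full batch moves along such a curve at every state where only one distinct token was sampled. Section 5 treats interacting states.

Let $\pi$ be the endpoint of the update. We order the two distributions by the probability they give to $a$:

$$
(\pi^+,\pi^-)=\begin{cases}(\pi,\mu),&\hat A>0,\\(\mu,\pi),&\hat A<0,\end{cases}
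\qquad q=\pi^+(a),\quad p=\pi^-(a).
$$

Thus $|\log r|=\log(q/p)$.

## 3. Divergence Under Gradient Updates

We first determine the possible values of the KL divergence.

**Theorem 3.1 (Exact Divergence Range).** *Fix $0<p<q<1$ and either sign of the advantage. Over all models and all token updates with these sampled probabilities, the set of values of $D_{\mathrm{KL}}(\pi^+\|\pi^-)$ is exactly*

$$
\Big[\,\mathrm{kl}(q\|p),\;\;2\log\frac qp-\mathrm{kl}(q\|p)\Big). \tag{2}
$$

*The set of values of $D_{\mathrm{KL}}(\pi^-\|\pi^+)$ is exactly $[\mathrm{kl}(p\|q),\infty)$. All these values occur with $d\le3$.*

The midpoint of (2) is $|\log r|$. Among all estimates of $D_{\mathrm{KL}}(\pi^+\|\pi^-)$ built from $p$ and $q$, the absolute log-ratio therefore has the smallest worst-case error. The orientation also matters. For negative advantages, (2) controls $D_{\mathrm{KL}}(\mu\|\pi)$, which is the divergence DPPO targets. For positive advantages, only $D_{\mathrm{KL}}(\pi\|\mu)$ can be controlled.

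The upper bound holds because the log-odds of $a$ are concave in $\theta$, so their gradient is smallest at the $\pi^+$ end of the update. Sharpness takes more work. We add tokens of vanishing probability, each acting on a much finer scale than the last. Together they almost reverse the gradient at the end of the update, while barely changing its length.

Either orientation of KL controls TV, the quantity in the improvement bounds of Qi et al. (2026).

**Theorem 3.2 (Worst-Case Total Variation).** *In the same setting, let $W(p,q)$ be the supremum of $D_{\mathrm{TV}}(\mu\|\pi)$, and let $S=\sqrt{(1-p)(1-p/q)}$. Then*

$$
\max\Big\{\frac S2,\;1-\frac{2p}q\Big\}\;\le\;W(p,q)\;\le\;\min\Big\{2S,\;\sqrt{\log\frac qp}\Big\}. \tag{3}
$$

For arbitrary pairs of distributions, the tight bound is $1-p$ (Li et al., 2026a), which stays large even when $r\to1$. The bound in (3) vanishes in that limit. For $p\le1/2$, it also shows that the ratio alone determines the worst-case TV up to a constant factor.

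Both theorems are proved in Appendix A.

## 4. Methodology

We say that a band mask *enforces* a divergence bound if, in every model, every token update that stays in the band satisfies the bound. Corollary 4.1 and Theorem 4.2 below are proved in Appendix B.

### 4.1 Limitations of the Binary Approximation

Take $p=q^2$ and let $q\to0$. The Binary TV and both Binary KL divergences tend to zero, so no fixed positive threshold masks the update. Yet (3) gives $W\ge1-2q\to1$. **A Binary mask therefore enforces no TV bound below one, and no finite KL bound, for either sign of the advantage.** More generally, (3) shows that any band enforcing $D_{\mathrm{TV}}\le\delta<1$ lies within the ratio window $[(1-\delta)/2,\;2/(1-\delta)]$.

Large gaps already occur with tabular logits. There, a positive update has the closed form

$$
\pi(b)\propto\frac{\mu(b)}{1+u\mu(b)}\ \ (b\ne a),\qquad
\pi(a)\propto\mu(a)\prod_{b\ne a}\big(1+u\mu(b)\big),\qquad u\ge0.
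$$

Indeed, the derivative of these logits in $u$ is a positive multiple of $e_a-\pi$. Let $\mu$ give weight $10^{-4}$ to the sampled token, $0.8$ to a leading token, and $0.01$ to each of twenty others, before normalization. At $u=10$, Binary TV and Binary KL are both about $0.02$, below all thresholds used by Qi et al. (2026). Meanwhile the leading token has fallen from $0.80$ to $0.32$, and the true TV is about $0.48$.

### 4.2 The Widest Safe Mask

Theorem 3.1 tells us exactly what a mask must test. Define

$$
U=2|\log r|-\mathrm{kl}(q\|p).
$$

**Corollary 4.1 (Widest Safe Mask).** *Let $\delta>0$. A band mask enforces $D_{\mathrm{KL}}(\pi^+\|\pi^-)\le\delta$ if and only if $U\le\delta$ throughout each of its bands. The widest such band contains $\{|\log r|\le\delta/2\}$ and is contained in $\{|\log r|\le\delta\}$. Its ratio limits tend to $e^{\pm\delta/2}$ as $\mu(a)\to0$, and its lower limit tends to $e^{-\delta}$ as $\mu(a)\to1$.*

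Ratio clipping thus has the optimal shape to within a factor of two. The remaining dependence on probability runs opposite to that of the Binary mask: the optimal band is tighter for rare tokens than for nearly certain ones. For the Clip-Higher window $[0.8,1.28]$ (Yu et al., 2025), every token update has $D_{\mathrm{KL}}(\pi^+\|\pi^-)<0.5$ and $D_{\mathrm{TV}}<0.5$, at any vocabulary size.

**Connections to Existing Work.** Wang et al. (2019) and Li et al. (2026b) derive probability-dependent bands by projecting a divergence ball onto the sampled coordinate. A probability belongs to their band if *some* distribution with that probability lies in the ball. The extremal distribution rescales all unsampled tokens equally, which corresponds to the lower endpoints in Theorem 3.1. Enforcing a trust region requires *every* reachable distribution to lie in the ball, so it depends on the upper endpoints.

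### 4.3 Repairing the Binary Mask for Tabular Logits

Corollary 4.1 protects against all features. With orthonormal features, a much wider ratio window suffices.

**Theorem 4.2 (Sharp Tabular Correction).** *For tabular logits, every token update satisfies*

$$
D_{\mathrm{TV}}(\mu\|\pi)\le|\mu(a)-\pi(a)|+c_*|\log r|,\qquad
c_*=\max_{0\le x\le1}\frac{x^2(1-x)}{1+x^2}\approx0.1059.
$$

*No smaller constant works for all vocabulary sizes.*

For example, combining a Binary-TV threshold $\delta$ with the window $r\in[1/5,5]$ gives $D_{\mathrm{TV}}\le\delta+0.171$ in the tabular model. Rare tokens keep far more room than under standard PPO.

## 5. Analysis on Shared Parameters

We now consider samples $(s_i,a_i)$ whose distributions share one parameter vector. Unless stated otherwise, the policy is log-linear at each state. We address three questions:

1. Does the certificate extend to many tokens and to finite steps?
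2. Does it survive an inexact update direction or a nonlinear network?
3. Does it survive advantages of both signs?

Fix weights $w_i\ge0$ summing to one, and define

$$
\ell(\theta)=\sum_iw_i\log\pi_\theta(a_i|s_i),\qquad \Lambda=\Big|\sum_iw_i\log r_i\Big|.
$$

A subscript $i$ denotes the distribution at $s_i$. Here $\pi^+$ is the endpoint with the larger value of $\ell$, and $\pi^-$ is the other. The proofs are in Appendix C.

### 5.1 Whole Responses and Finite Steps

**Theorem 5.1 (Batch Certificate).** *Let $L$ be the largest squared Euclidean norm of a feature. Suppose the update is one of the following:*

1. *gradient flow on $\ell$ or on $-\ell$;*
2. *finitely many steepest-descent steps on $\ell$, of arbitrary lengths, in any fixed norm;*
3. *finitely many gradient-ascent steps on $\ell$, with step sizes at most $1/L$.*

*Then $\sum_iw_iD_{\mathrm{KL}}(\pi_i^+\|\pi_i^-)\le2\Lambda$.*

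The second case includes gradient descent and sign descent on a penalized response, at any learning rate. By Theorem 3.1, the constant $2$ cannot be reduced.

For one response with equal token weights, $\Lambda$ is the absolute logarithm of the sequence ratio in GSPO (Zheng et al., 2025), whose per-response gradient is parallel to $\nabla\ell$. If that response is trained in isolation, $\Lambda\le4\times10^{-4}$ implies an average full-vocabulary TV of at most $0.02$ along it, by Pinsker's inequality.

**Takeaway 1:** For samples of one sign and fixed weights, the average log-ratio bounds the average divergence, however strongly their features interact.

### 5.2 Inexact Directions and Nonlinear Networks

**Theorem 5.2 (Robust Certificate).** *Fix any norm on parameter space, a sign $\sigma\in\{\pm1\}$, and $c\in(0,1]$. Suppose a piecewise $C^1$ update satisfies*

$$
\sigma\,\tfrac{d}{dt}\ell(\theta)\ge c\,\|\nabla\ell(\theta)\|_*\,\|\dot\theta\|. \tag{4}
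$$

*Then*

$$
\sum_iw_iD_{\mathrm{TV}}(\mu_i\|\pi_i)^2\le\Lambda/c. \tag{5}
$$

*Next, consider a network with continuously differentiable logits, trained by $\dot\theta=\sigma P_t\nabla\ell$ with a continuous positive semidefinite preconditioner $P_t$. Let $J_t$ be the Jacobian of all logits at the sampled states. If $K\preceq J_tP_tJ_t^\top\preceq\kappa K$ for a fixed positive semidefinite $K$ and some $\kappa\ge1$, then (5) holds with $c=2\sqrt\kappa/(1+\kappa)$.*

Here $\kappa$ measures how much the kernel *changes* during the update. The kernel itself may be singular or arbitrarily ill-conditioned. Even $\kappa=100$ gives only $1/c=5.05$. Condition (4) also allows contributions from other samples, provided the combined direction stays aligned with $\sigma\nabla\ell$.

**Takeaway 2:** The TV certificate needs only a persistent alignment between the update and the gradient of the samples being certified.

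### 5.3 The Pitfalls of Mixed Signs

Without such alignment, gradient flow on the actual surrogate can reach the worst case for arbitrary distributions.

**Theorem 5.3 (Invisible Drift).** *For every $p\in(0,1)$ and $\varepsilon>0$, there is a log-linear policy with $d=2$ and two states, each with one sampled token of behavior probability $p$, with the following property. Along an initial segment of gradient ascent flow on $r_1-r_2$, both ratios stay in $[1-\varepsilon,1+\varepsilon]$. At its end, $D_{\mathrm{TV}}(\mu_i\|\pi_i)\ge1-p-\varepsilon$ at both states.*

For small $\varepsilon$, a band containing a neighborhood of $p$ never masks either sample. This covers PPO, Binary DPPO, and the mask of Corollary 4.1.

**Takeaway 3:** When opposite advantages share parameters, a general trust region guarantee requires information beyond the sampled probabilities, such as Top-K probabilities or gradient alignment.

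## 6. Related Work

### 6.1 Certifying Divergence Masks

Qi et al. (2026) introduce the Binary and Top-K approximations and prove that they are lower bounds. The closest upper bounds are those of Li et al. (2026a), who give the tight tail-mass envelope for TV and bound KL under an extra assumption on untracked likelihood ratios. They and Sun et al. (2026) also record the chain-rule decomposition used in (7). Wang et al. (2020) show that bounded sampled ratios need not bound KL. These results concern unrestricted pairs of distributions, whereas we characterize pairs connected by an update.

Zhou et al. (2026) do take the update into account. They compute the first derivative of the divergence along a tabular logit step, and use its sign in the mask. Our results bound the accumulated divergence, for arbitrary features and without Top-K information.

### 6.2 Learning Dynamics and Convex Gradient Curves

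Ren and Sutherland (2025) and Razin et al. (2025) study how updates on one output displace probability among others, the effect illustrated in Section 4.1. At a stationary point of the likelihood, our identity (6) becomes the Pythagorean relation for exponential families (Csiszár, 1975), under which KL equals the likelihood gain. Theorem 3.1 describes the possible departures from this equality along an unfinished update.

We use several standard tools from optimization. These are the monotonicity of speed in convex gradient flow, the Kantorovich inequality, and the angle condition (4) (Absil et al., 2005). Daniilidis et al. (2010) show that gradient curves of convex functions can spiral. Our sharpness construction uses the same phenomenon, but realizes it in a finite softmax model with almost no loss of speed.

## 7. Conclusion

We have determined what the two probabilities of a sampled token reveal about the KL divergence caused by its own update. The Binary divergence is the best case, and the absolute log-ratio is the center of the range. This gives ratio clipping a rigorous trust region interpretation and identifies the widest safe mask.

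These are worst-case statements about sampled states. We report no experiments, and our results do not conflict with the empirical gains of DPPO. We also assume that training starts from the behavior policy. Under training-inference mismatch, the bounds apply relative to the trainer's initial policy, and the mismatch must be added to the TV bound separately.

## Appendix A. Divergence of a Token Update

### A.1 Reduction to the Unsampled Tokens

We write $|\cdot|$ for the Euclidean norm, and use Pinsker's inequality in the form $D_{\mathrm{TV}}^2\le D_{\mathrm{KL}}/2$. For a smooth concave function $f$, let

$$
B_f(\theta,\theta')=f(\theta)-f(\theta')+\langle\nabla f(\theta),\theta'-\theta\rangle .
$$

Let $\bar\pi$ denote $\pi$ conditioned on not drawing $a$, and let $h(\theta)=\log\frac{\pi_\theta(a)}{1-\pi_\theta(a)}$.

A log-linear family with log-normalizer $\psi$ satisfies $D_{\mathrm{KL}}(\pi_\theta\|\pi_{\theta'})=B_{-\psi}(\theta,\theta')$, as one sees by expanding the definition. Up to affine terms, $-h$ is the log-normalizer of $\bar\pi_\theta$, and $-\ell$ is a weighted sum of log-normalizers. Hence $h$ and $\ell$ are concave, and

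$$
B_h(\theta,\theta')=D_{\mathrm{KL}}(\bar\pi_\theta\|\bar\pi_{\theta'}),\qquad
B_\ell(\theta,\theta')=\sum_iw_iD_{\mathrm{KL}}(\pi_{\theta,i}\|\pi_{\theta',i}). \tag{6}
$$

Since $\nabla\log\pi_\theta(a)=(1-\pi_\theta(a))\nabla h$, a token update is a time change of gradient flow on $\pm h$. Reversing time and recentering $\theta$ exchanges positive and negative updates while preserving $(\pi^+,\pi^-)$. It therefore suffices to treat positive updates.

Let $\Gamma=\log\frac{q(1-p)}{p(1-q)}$ be the gain in $h$. The chain rule and a direct calculation give

$$
D_{\mathrm{KL}}(\pi^+\|\pi^-)=\mathrm{kl}(q\|p)+(1-q)D_{\mathrm{KL}}(\bar\pi^+\|\bar\pi^-),\qquad
(1-q)\Gamma=\log\frac qp-\mathrm{kl}(q\|p). \tag{7}
$$

Thus (2) says that the range of $D_{\mathrm{KL}}(\bar\pi^+\|\bar\pi^-)$ is exactly $[0,2\Gamma)$.

### A.2 Proof of Exact Divergence Range: Upper Bound

**Lemma A.1.** *If a nonconstant ascent flow of a smooth concave $f$ runs from $\theta^-$ to $\theta^+$, then $B_f(\theta^+,\theta^-)<2\big(f(\theta^+)-f(\theta^-)\big)$.*

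*Proof.* Let $g_t=\nabla f(\theta(t))$ for $t\in[0,T]$. Concavity gives $\frac{d}{dt}|g_t|^2=2\langle g_t,\nabla^2f\,g_t\rangle\le0$, so $|g_T|\le|g_t|$. We also have $f(\theta^+)-f(\theta^-)=\int_0^T|g_t|^2dt$ and $\theta^+-\theta^-=\int_0^Tg_t\,dt$. Therefore

$$
2\big(f(\theta^+)-f(\theta^-)\big)-B_f(\theta^+,\theta^-)=\int_0^T\big(|g_t|^2+\langle g_T,g_t\rangle\big)\,dt .
$$

The integrand is nonnegative. By uniqueness of solutions, a nonconstant flow cannot reach a stationary point. Hence $g_T\ne0$, and the integrand is positive near $T$. ∎

Taking $f=h$ gives $0\le D_{\mathrm{KL}}(\bar\pi^+\|\bar\pi^-)<2\Gamma$.

### A.3 Proof of Exact Divergence Range: Attainability

An *exponential sum* is a finite sum $F(\theta)=\sum_jc_je^{\langle u_j,\theta\rangle}$ with $c_j>0$ and $\theta\in\mathbb R^2$. It defines a model through

$$
\phi_a=0,\quad\mu(a)=p,\qquad\phi_j=u_j,\quad\mu(j)=(1-p)c_j/F(0).
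$$

In this model, $h=\text{const}-\log F$. Positive updates thus follow the *descent curve* $\dot x=-\nabla F(x)$, $x(0)=0$. This curve exists for all $t\ge0$ because its speed is nonincreasing. By (6), the log-odds gain and the conditional divergence at time $T$ are

$$
\Gamma_F=\log\frac{F(0)}{F(x(T))},\qquad
D_{\mathrm{KL}}(\bar\pi^+\|\bar\pi^-)=\Gamma_F-\frac{\langle\dot x(T),x(T)\rangle}{F(x(T))}. \tag{8}
$$

The next lemma changes the final velocity by adding one rare token.

**Lemma A.2 (Turning the Final Velocity).** *Let $x$ be the descent curve of $F$, and let $T>0$. Suppose $n\in\mathbb R^2$ satisfies*

$$
\langle n,\dot x(t)\rangle>0\ \text{ for all }t\in[0,T],\qquad\langle n,\dot x(T)-n\rangle>0 .
$$

*Put $H(\theta)=\langle n,\theta-x(T)\rangle$ and $F_\lambda=F+\lambda^{-1}e^{\lambda H}$. For large $\lambda$, the descent curve $x_\lambda$ of $F_\lambda$ first reaches $H=0$ at a finite time $T_\lambda$. As $\lambda\to\infty$:*

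1. *$x_\lambda(T_\lambda)\to x(T)$ and $\dot x_\lambda(T_\lambda)\to\dot x(T)-n$;*
2. *$F_\lambda(0)\to F(0)$ and $F_\lambda(x_\lambda(T_\lambda))\to F(x(T))$;*
3. *uniformly on $[0,T_\lambda]$, the distance from $\dot x_\lambda$ to $\dot x([0,T])\cup[\dot x(T),\dot x(T)-n]$ tends to zero.*

*Proof.* The new curve satisfies $\dot x_\lambda=-\nabla F(x_\lambda)-y\,n$, where $y=e^{\lambda H(x_\lambda)}$ lies in $(0,1]$ while $H\le0$.

Take a ball around $x(T)$ of radius $\varepsilon$, small enough that $\langle n,-\nabla F-n\rangle\ge b>0$ and $|\nabla F|+|n|\le M$ on it, for some constants $b$ and $M$. Choose $t_0<T$ close enough to $T$ that

$$
|x(t_0)-x(T)|+M\,|H(x(t_0))|/b<\varepsilon. \tag{9}
$$

The function $H(x(t))$ is strictly increasing and vanishes at $T$. So $H$ is bounded above by a negative constant near the arc $x([0,t_0])$, and the perturbation $e^{\lambda H}n$ tends to zero uniformly there. Grönwall's inequality gives $x_\lambda\to x$ in $C^1[0,t_0]$. In particular, (9) holds with $x_\lambda(t_0)$ in place of $x(t_0)$ for large $\lambda$.

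After $t_0$, while $x_\lambda$ is in the ball and $H\le0$, the value of $H$ increases at rate at least $b$ and the speed is at most $M$. By (9), the curve reaches $H=0$ before leaving the ball. On this last piece its velocity is $-\nabla F(\theta)-yn$, with $|\theta-x(T)|<\varepsilon$ and $y\in(0,1]$. At the endpoint, $y=1$.

Since $\varepsilon$ can be arbitrarily small, claims 1 and 3 follow. Claim 2 follows because $0\le F_\lambda-F\le1/\lambda$ wherever $H\le0$. ∎

*Proof that every value in $[0,2\Gamma)$ occurs.*

**Choosing the turns.** Fix $g>0$ and an integer $N\ge3$, and let $\alpha=180^\circ/N$. For $0<\rho<\cos\alpha$, define

$$
v_k=e^{-g}\rho^k(\cos k\alpha,\sin k\alpha)\quad(0\le k\le N-1),\qquad
n_k=v_k-v_{k+1}\quad(0\le k\le N-2).
$$

The inner product $\langle n_k,v_j\rangle$ is a positive multiple of

$$
\cos\big((k-j)\alpha\big)-\rho\cos\big((k+1-j)\alpha\big).
$$

For $j=k+1$, this equals $\cos\alpha-\rho>0$. For $0\le j\le k$, it tends to $\sin\alpha\,\sin((k+1-j)\alpha)>0$ as $\rho\uparrow\cos\alpha$. Take $\rho$ close enough to $\cos\alpha$ that all these quantities are positive. Writing $C_k=\operatorname{conv}\{e_1,v_0,\dots,v_k\}$, we then have $\langle n_k,v\rangle>0$ for all $v\in C_{k+1}$.

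**Performing the turns.** We claim that for each $k\le N-1$ there is a sequence of pairs $(F,T)$ along which

$$
F(0)\to1,\quad F(x(T))\to e^{-g},\quad x(T)\to ge_1,\quad\dot x(T)\to v_k,\quad
\sup_{t\le T}\operatorname{dist}(\dot x(t),C_k)\to0 .
$$

For $k=0$, take $F=e^{-\theta_1}$, for which $x(t)=\log(1+t)\,e_1$, and take $T=e^g-1$.

Suppose the claim holds for some $k\le N-2$. Since $\langle n_k,\cdot\rangle$ is positive on the compact set $C_{k+1}$, all sufficiently late pairs satisfy the hypotheses of Lemma A.2 with $n=n_k$. Applying the lemma to each pair, with $\lambda$ growing fast enough, gives the claim for $k+1$.

At $k=N-1$, equation (8) gives

$$
\Gamma_F\to g,\qquad D_{\mathrm{KL}}(\bar\pi^+\|\bar\pi^-)\to g\big(1+\rho^{N-1}\cos\alpha\big).
$$

Since $\cos^N\alpha\to1$ as $N\to\infty$, the second limit can be made arbitrarily close to $2g$.

**Matching the prescribed values.** The value $0$ occurs with a two-token vocabulary. Given $D\in(0,2\Gamma)$, choose $g\in(D/2,\Gamma)$. The construction provides an update with gain below $\Gamma$ and conditional divergence above $D$. Parametrize it as the ascent flow of $h$. By continuity, there is a time $s>0$ at which the conditional divergence equals $D$ and the gain is some $\Gamma'<\Gamma$.

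Now add a third feature coordinate, equal to $\zeta$ for token $a$ and zero for all others. This adds $\zeta\theta_3$ to $h$. The flow of the first two coordinates is unchanged, and so is $\bar\pi$. The gain at time $s$ becomes $\Gamma'+\zeta^2s$. Choosing $\zeta^2=(\Gamma-\Gamma')/s$ makes the final sampled probability exactly $q$. This proves (2). ∎

### A.4 Proof of Exact Divergence Range: Opposite Orientation

**Lemma A.3 (Reachable Pairs).** *Let $\pi^\pm$ have full support, with $\pi^-(a)=p<q=\pi^+(a)$ and $D_{\mathrm{KL}}(\bar\pi^+\|\bar\pi^-)<\Gamma$. Then a positive token update in a model with $d=1$ joins $\pi^-$ to $\pi^+$.*

*Proof.* Take $\mu=\pi^-$ and $\phi_b=\log(\pi^+(b)/\pi^-(b))$, so that $\theta=1$ gives $\pi^+$. The derivative of $\log\pi_\theta(a)$ is nonincreasing in $\theta$. At $\theta=1$ it equals $\log(q/p)-D_{\mathrm{KL}}(\pi^+\|\pi^-)$, which is positive by (7). The flow therefore reaches $\theta=1$ in finite time. ∎

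Choose $m\in(0,1)$ with $-\log(1-m)<\Gamma$. Let $\bar\pi^-=(m,1-m)$ and $\bar\pi^+=(u,1-u)$, where $0<u\le m$. Then $\mathrm{kl}(u\|m)\le-\log(1-m)<\Gamma$, so Lemma A.3 applies. By the chain rule,

$$
D_{\mathrm{KL}}(\pi^-\|\pi^+)=\mathrm{kl}(p\|q)+(1-p)\,\mathrm{kl}(m\|u).
$$

As $u$ decreases from $m$ to $0$, this takes every value in $[\mathrm{kl}(p\|q),\infty)$. The chain rule also excludes smaller values in any model. This completes the proof of Theorem 3.1. ∎

### A.5 Proof of Worst-Case Total Variation

Let $\tau=D_{\mathrm{TV}}(\bar\pi^+\|\bar\pi^-)$. Since $q>p$,

$$
D_{\mathrm{TV}}(\mu\|\pi)=\max_{E\not\ni a}\big[(1-p)\bar\pi^-(E)-(1-q)\bar\pi^+(E)\big].
$$

It follows that

$$
(1-p)\tau\le D_{\mathrm{TV}}(\mu\|\pi)\le\min\{1-p,\;(q-p)+(1-q)\tau\}. \tag{10}
$$

Define $\omega\in(0,1)$ by $\omega^2=1-e^{-\Gamma}=\frac{q-p}{q(1-p)}$. Then $S=(1-p)\omega$ and $q-p\le(1-p)\omega^2$.

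**Upper bounds.** Pinsker's inequality and Section A.2 give $W\le\sqrt{\log(q/p)}$ and $\tau\le\sqrt\Gamma$. If $\omega\ge1/2$, then $W\le1-p\le2S$. Otherwise $\Gamma\le\omega^2/(1-\omega^2)\le\frac43\omega^2$, and (10) gives $W\le(\frac12+\frac2{\sqrt3})S<2S$.

**Lower bounds.** Take $\bar\pi^-=(\frac12,\frac12)$ and $\bar\pi^+=(\frac{1-\omega}2,\frac{1+\omega}2)$. Using $\log x\le x-1$, we get $D_{\mathrm{KL}}(\bar\pi^+\|\bar\pi^-)\le\omega^2<\Gamma$. Lemma A.3 and (10) then give $W\ge S/2$.

Next let $\eta=e^{-\Gamma}$. If $\eta<1/2$, take $\bar\pi^-=(\eta,1-\eta)$ and $\bar\pi^+=(1-\eta,\eta)$. Their divergence is $(1-2\eta)\log\frac{1-\eta}\eta<\Gamma$, so

$$
W\ge(1-p)(1-2\eta)=1+p-2p/q .
$$

If $\eta\ge1/2$, this inequality holds trivially. ∎

## Appendix B. Guarantees for Sampled-Token Masks

### B.1 Proof of the Widest Safe Mask

The sampled probability is monotone along a token update, so an update that ends in a band stays in it throughout. By Theorem 3.1, the supremum of the divergence at a given endpoint probability is $U$. This proves the equivalence. The widest band is therefore the connected component of $\{U\le\delta\}$ containing $\mu(a)$.

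By (7), $0\le\mathrm{kl}(q\|p)\le|\log r|$. Hence $|\log r|\le U\le2|\log r|$, which proves both inclusions.

For the limits, restrict to $|\log r|\le\delta$. As $\mu(a)\to0$, we have $\mathrm{kl}(q\|p)\le q\delta\to0$, so $U\to2|\log r|$ uniformly. For a negative update with $q=\mu(a)\to1$,

$$
0\le U-|\log r|=(1-q)\Gamma\le(1-q)\Big(\delta+\log\frac1{1-q}\Big)\to0 .
$$

The stated limits follow. ∎

### B.2 Proof of the Sharp Tabular Correction

The ascent flow of $h$ is $\dot\theta_a=1$ and $\dot\theta_b=-\bar\pi(b)$ for $b\ne a$. With $V=\sum_{b\ne a}\bar\pi(b)^2$, we have

$$
\dot h=1+V,\qquad\tfrac{d}{dt}\bar\pi(b)=\bar\pi(b)\big(V-\bar\pi(b)\big).
$$

Let $E=\{b:\bar\pi(b)>V\}$, $x=\bar\pi(E)$, and $V_E=\sum_{b\in E}\bar\pi(b)^2$. Since $V_E\le\min\{V,x^2\}$,

$$
\frac{\frac12\|\frac{d}{dt}\bar\pi\|_1}{\dot h}=\frac{V_E-Vx}{1+V}\le\frac{V_E(1-x)}{1+V_E}\le\frac{x^2(1-x)}{1+x^2}\le c_* .
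$$

Integrating gives $\tau\le c_*\Gamma$. The bound now follows from (10), because $(1-q)\Gamma\le|\log r|$ by (7).

For sharpness, give $a$ probability $p$ and one other token probability $(1-p)x$. Spread the remainder evenly over $n$ tokens. Under the positive flow (1),

$$
\dot\pi(b)=\pi(b)\big(|\pi|^2-\pi(a)-\pi(b)\big)\ \ (b\ne a),\qquad
\tfrac{d}{dt}\log r=|e_a-\pi|^2 .
$$

The excess $D_{\mathrm{TV}}-|\mu(a)-\pi(a)|$ equals $\sum_{b\ne a}(\pi(b)-\mu(b))_+$. As $p\to0$ and $n\to\infty$, its initial right derivative tends to $x^2(1-x)$, while that of $\log r$ tends to $1+x^2$. Short updates at the maximizing $x$ therefore rule out any constant below $c_*$. ∎

## Appendix C. Guarantees Under Shared Parameters

### C.1 Proof of the Batch Certificate

Case 1 follows from Lemma A.1 and (6), reversing time if necessary. For the other cases, (6) shows that it suffices to prove

$$
\|\nabla\ell(\theta^+)\|_*\,\|\theta^+-\theta^-\|\le\Lambda. \tag{11}
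$$

Write $g_k=\nabla\ell(\theta_k)$ and $d_k=\theta_{k+1}-\theta_k$, omitting steps with $d_k=0$.

**Case 2.** A steepest-descent step satisfies $\langle g_k,d_k\rangle=-\|g_k\|_*\|d_k\|$. Concavity at the two ends of the step gives

$$
\|g_k\|_*\|d_k\|\le\ell(\theta_k)-\ell(\theta_{k+1})\le-\langle g_{k+1},d_k\rangle\le\|g_{k+1}\|_*\|d_k\| .
$$

The gradient norm is thus smallest at $\theta_0=\theta^+$. Summing the first inequality and using the triangle inequality proves (11).

**Case 3.** The Hessian of $-\ell$ is an average of feature covariance matrices, so $\nabla\ell$ is $L$-Lipschitz. A convex function $F$ with $L$-Lipschitz gradient satisfies

$$
F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac1{2L}|\nabla F(x)-\nabla F(y)|^2
$$

(Nesterov, 2004, Theorem 2.1.5). Apply this with $F=-\ell$, $x=\theta_{k+1}$, and $y=\theta_k$. Since $d_k=\eta_kg_k$ with $0<\eta_k\le1/L$,

$$
\ell(\theta_{k+1})-\ell(\theta_k)\ge\tfrac{\eta_k}2\big(|g_k|^2+|g_{k+1}|^2\big)\ge|g_{k+1}|\,|d_k| .
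$$

Concavity bounds the left side by $\eta_k|g_k|^2$, which forces $|g_{k+1}|\le|g_k|$. The gradient norm is thus smallest at the last iterate $\theta^+$, and summing proves (11). ∎

### C.2 Proof of the Robust Certificate

By reversing time, assume $\sigma=+1$. Let $\theta^\circ$ minimize $\|\nabla\ell\|_*$ along the update, and let $\nu=\pi_{\theta^\circ}$. Put $\Lambda_1=\ell(\theta^\circ)-\ell(\theta^-)$ and $\Lambda_2=\ell(\theta^+)-\ell(\theta^\circ)$. These are nonnegative and sum to $\Lambda$. Integrating (4) before and after $\theta^\circ$ gives

$$
\|\nabla\ell(\theta^\circ)\|_*\|\theta^--\theta^\circ\|\le\Lambda_1/c,\qquad
\|\nabla\ell(\theta^\circ)\|_*\|\theta^+-\theta^\circ\|\le\Lambda_2/c .
$$

By (6),

$$
\sum_iw_iD_{\mathrm{KL}}(\nu_i\|\pi_i^-)\le(c^{-1}+1)\Lambda_1,\qquad
\sum_iw_iD_{\mathrm{KL}}(\nu_i\|\pi_i^+)\le(c^{-1}-1)\Lambda_2 .
$$

The triangle inequality in the weighted $\ell_2$ norm, Pinsker's inequality, and Cauchy–Schwarz now yield

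$$
\Big(\sum_iw_iD_{\mathrm{TV}}(\mu_i\|\pi_i)^2\Big)^{1/2}
\le\sqrt{\tfrac{c^{-1}+1}2\,\Lambda_1}+\sqrt{\tfrac{c^{-1}-1}2\,\Lambda_2}
\le\sqrt{\Lambda/c}.
$$

This proves (5).

For the network, the stacked logits obey $\dot z=\sigma K_t\nabla_z\ell$, where $K_t=J_tP_tJ_t^\top$. The case $K=0$ is trivial. Otherwise, write $K=\Phi\Phi^\top$ with $\Phi$ of full column rank. The hypothesis implies $K_t=\Phi Q_t\Phi^\top$ with $I\preceq Q_t\preceq\kappa I$. Hence

$$
z=z(0)+\Phi\xi,\qquad\dot\xi=\sigma Q_t\nabla_\xi\ell,
$$

which is an update of a log-linear policy with parameter $\xi$. Since $(Q_t-I)(\kappa I-Q_t)\succeq0$, every vector $g$ satisfies

$$
(1+\kappa)\langle g,Q_tg\rangle\ge|Q_tg|^2+\kappa|g|^2\ge2\sqrt\kappa\,|g|\,|Q_tg| .
$$

Thus (4) holds for $\xi$ with $c=2\sqrt\kappa/(1+\kappa)$. ∎

### C.3 Proof of Invisible Drift

Fix $\eta\in(0,1/2)$ with $2\eta<\varepsilon$, and define

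$$
m_1=(1-\eta)e^{\theta_1},\qquad m_2=\eta e^{\theta_2},\qquad Z=p+(1-p)(m_1+m_2),
$$

$$
E_1=Z^2\Big(\frac1{m_2}+\frac1{1-\eta}\Big),\qquad E_2=Z^2\Big(\frac1{m_1}+\frac1\eta\Big).
$$

Both $E_1$ and $E_2$ are exponential sums. They take the same value at $\theta=0$, which we call $E_0$. Let $k=pE_0/(1-p)$ and $\beta>0$.

At state $i$, give the sampled token the constant unnormalized weight $p+\beta k$. Add two tokens with weights $(1-p)m_1$ and $(1-p)m_2$, and one token for each exponential term of $\beta E_i$. This defines a log-linear policy with normalizer $Z_i=Z+\beta(k+E_i)$.

We have $Z_i(0)=1+\beta E_0/(1-p)$, so each sampled token has behavior probability exactly $p$. Moreover $r_i=Z_i(0)/Z_i$, and therefore

$$
\frac{r_1-r_2}\beta=\frac{Z_1(0)\,(E_2-E_1)}{Z_1Z_2}.
$$

Dividing the objective by $\beta$ changes only the speed of its flow. The right side is smooth in $(\beta,\theta)$ up to $\beta=0$, where it equals $1/m_1-1/m_2$ plus a constant.

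The ascent flow of this limiting function is $\dot\theta=(-1/m_1,\;1/m_2)$, which gives $\dot m_1=-1$ and $\dot m_2=1$. Along it, $Z\equiv1$, so both limiting ratios equal one. At time $1-2\eta$, the values of $m_1$ and $m_2$ have been exchanged. The limiting TV at both states is then $(1-p)(1-2\eta)>1-p-\varepsilon$.

By continuous dependence of solutions on $\beta$, the flows, ratios, and token distributions converge uniformly on $[0,1-2\eta]$ as $\beta\to0$. Any sufficiently small $\beta>0$ proves the theorem. ∎
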